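\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bga}{\boldsymbol\gamma}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Finite-sample conservativeness of projection-based uniformity tests at small significance levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

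\begin{abstract}
Projected-ecdf tests of uniformity on the $q$-dimensional sphere are commonly calibrated with their limiting null distribution. We ask when this calibration controls the size exactly. For the projected Cram\'er--von Mises and Anderson--Darling tests, we prove that there is an $\alpha_0>0$ such that the size is below the nominal level $\alpha$ for every $\alpha\le\alpha_0$ and every sample size. The threshold $\alpha_0$ depends on $q$ and is not explicit. The projected Rothman test has the same property if the boundaries of its caps lie at distance less than $(q+1)^{-1/2}$ from the equatorial hyperplane. If the distance is larger, then along a sequence of vanishing levels its size exceeds the level by a factor exponential in the sample size. The results follow from a criterion, expressed by a sub-Gaussian inequality, that is necessary and sufficient up to a boundary case.
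\end{abstract}
\noindent{\small\textbf{Keywords:} Directional data; Finite-sample validity; Hypersphere; Sobolev tests; Uniformity.}

\section{Introduction}

Most tests of uniformity for a sample $\bX_1,\ldots,\bX_n$ on $\Omega_q:=\{\bx\in\mathbb{R}^{q+1}:\bx'\bx=1\}$, $q\ge1$, have an intractable null distribution, so their $p$-values are taken from a limit law. This is the case for the projected-ecdf tests of \citet{GNC}, which include extensions to $\Omega_q$ of the Watson, Ajne and Rothman tests, as well as a test of Anderson--Darling type. In Table 3 of that paper, every simulated rejection frequency for $n=50$ and $n=100$ is below the nominal level. Its crater application, on the other hand, reports an asymptotic $p$-value of order $10^{-8}$ from $53$ observations, far outside the range that was simulated. This suggests a question: \emph{for which tests of the class is a small asymptotic $p$-value a valid $p$-value, whatever the sample size?}

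The model for such a statement is the inequality of \citet{Massart}, by which the one-sided Kolmogorov--Smirnov test is conservative for all $n$ and all levels up to $1/2$. For quadratic statistics, the results known to us are approximations. \citet{BG} obtained absolute errors of order $1/n$ for degenerate $U$-statistics, and \citet{CF} discussed the $1/n$ correction for the Watson test. Relative errors are the subject of Cram\'er-type theorems, such as that of \citet{FLS} for finite-dimensional quadratic forms, which covers values of the statistic up to order $n^{1/3}$. For values of order $n$ there are logarithmic asymptotics; see \citet{Nikitin}. None of these determines the sign of the error on a whole half-line. To do so, one needs control from bounded values of the statistic up to its maximum, and the sign turns out to depend on the weight that defines the test.

We show that the answer is governed by a sub-Gaussian inequality. Its strict form implies conservativeness for all $n$ at all levels below a threshold, which we do not compute, and its weak form is necessary for this property. We verify the strict form in every dimension for the Cram\'er--von Mises (CvM) and Anderson--Darling (AD) weights, and we locate the cap size at which the Rothman test loses the property. The verification goes through the inequality of \citet{Beckner}. Its use in this role, and the critical ratio $1/(q+1)$ between the first two coefficients of a kernel, come from the study of mean-field phase transitions by \citet{MRa,MRb}. Their results concern minimizers of a limiting free energy, and do not give finite-sample probabilities.

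Section \ref{sec:crit} states the criterion, and Section \ref{sec:tests} applies it to specific tests. Section \ref{sec:close} discusses what remains open. All proofs are in the appendices.

\section{A criterion for conservativeness}\label{sec:crit}

\subsection{Projected-ecdf statistics}

Throughout, $p:=q+1$ and the sample is iid from the uniform distribution $\nu_q$. Let $F_q$ be the cdf of $\bga'\bX_1$ for $\bga\in\Omega_q$, whose density is proportional to $(1-x^2)^{q/2-1}$, and let $F_{n,\bga}$ be the empirical cdf (ecdf) of $\bga'\bX_1,\ldots,\bga'\bX_n$. The statistic with weight $W$ is
\[
P_{n,q}^W:=n\int_{\Omega_q}\int_{-1}^1\big(F_{n,\bga}(x)-F_q(x)\big)^2\,\rd W(F_q(x))\,\nu_q(\rd\bga).
\]
We call a positive Borel measure $W$ on $[0,1]$ \emph{admissible} if $0<\int\{u(1-u)\}^{1-\varepsilon_0}\,\rd W(u)<\infty$ for some $\varepsilon_0\in(0,1)$. This covers all probabilities on $(0,1)$ and the AD weight $\rd u/\{u(1-u)\}$.

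Let $\Ecal_k\subset L^2(\nu_q)$ be the space of spherical harmonics of degree $k$, with dimension $d_k$ and reproducing kernel $\mathcal K_k$. By Theorem 3 and Corollary 2 in \citet{GNC}, $P_{n,q}^W=n^{-1}\sum_{i,j}\sum_{k\ge1}v_k^2\mathcal K_k(\bX_i,\bX_j)$, where
\begin{align}\label{eq:lambda}
\lambda_k:=\frac{v_k^2}{v_1^2}=\int_{-1}^1\bigg(\frac{C_{k-1}^{p/2}(x)}{C_{k-1}^{p/2}(1)}\bigg)^2\pi_W(\rd x).
\end{align}
Here $C_j^{p/2}$ is a Gegenbauer polynomial and $\pi_W$ is the probability proportional to $(1-x^2)^q\,\rd W(F_q(x))$. In particular, $\lambda_1=1$ and $\lambda_2=\int x^2\,\pi_W(\rd x)$. The normalized statistic and its weak limit are
\[
T_n:=P_{n,q}^W/v_1^2,\qquad T:=\sum_{k\ge1}\lambda_kY_k,
\]
with independent $Y_k\sim\chi^2_{d_k}$ and $d_1=p$. For $\alpha\in(0,1)$, let $x_\alpha$ solve $\Prob[T>x_\alpha]=\alpha$, and put $\size_n(\alpha):=\Prob[T_n>x_\alpha]$.

\begin{definition}[Tail-conservative test]
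The test based on $P_{n,q}^W$ is \emph{tail-conservative} if there is an $\alpha_0>0$ such that $\size_n(\alpha)\le\alpha$ for all $\alpha\in(0,\alpha_0]$ and all $n\ge1$.
\end{definition}

\subsection{Main results}

Write $\|\cdot\|$ for the norm of $L^2(\nu_q)$. For $\vartheta>0$, we say that $W$ satisfies $(\mathrm C_\vartheta)$ if, for all finitely supported sequences $w_k\in\Ecal_k$,
\begin{align*}
\log\int_{\Omega_q}\exp\Big(\sum_{k\ge1}\lambda_k^{1/2}w_k\Big)\rd\nu_q\le\frac12\|w_1\|^2+\frac\vartheta2\sum_{k\ge2}\|w_k\|^2.\tag{$\mathrm C_\vartheta$}
\end{align*}

\begin{theorem}[Criterion for tail-conservativeness]\label{th:main}
Let $q\ge1$ and let $W$ be admissible.
\begin{enumerate}
\item[i.] If $(\mathrm C_\vartheta)$ holds for some $\vartheta<1$, then the test is tail-conservative. In addition, there is a constant $C=C(q,W)$ such that $\size_n(\alpha)\le(1+C/n)\alpha$ for all $\alpha\in(0,1)$ and $n\ge1$.
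\item[ii.] If $(\mathrm C_1)$ fails, then there are $\varepsilon>0$ and levels $\alpha_n$, tending to zero exponentially, such that $\size_n(\alpha_n)\ge\alpha_n^{1-\varepsilon}$ for all large $n$. In particular, the test is not tail-conservative.
\end{enumerate}
\end{theorem}

The condition can be checked on the coefficients. The next result adapts the criterion of \citet[Theorem 3.5]{MRb} to our setting. Put $\rho_k:=1/C_{k-1}^{p/2}(1)=\binom{k+q-1}{q}^{-1}$, so that $\rho_2=1/p$.

\begin{proposition}[Coefficient conditions]\label{prop:coef}
If $\lambda_k\le\vartheta\rho_k$ for all $k\ge2$, then $(\mathrm C_\vartheta)$ holds. Conversely, $(\mathrm C_\vartheta)$ implies $p\lambda_2\le\vartheta$.
\end{proposition}

The main step towards Theorem \ref{th:main} is a bound on the relative error that is precise enough to reveal its sign.

\begin{theorem}[Relative error]\label{th:rel}
Let $W$ be admissible and satisfy $(\mathrm C_\vartheta)$ for some $\vartheta<1$. Then there is a constant $C_*=C_*(q,W)$ such that, for all $n\ge1$ and $x\ge0$,
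\begin{align}\label{eq:rel}
\bigg|\frac{\Prob[T_n>x]}{\Prob[T>x]}-e^{-c_Wx^2/n}\bigg|\le C_*\frac{1+x}{n},\qquad c_W:=\frac{1-p\lambda_2}{4(p+2)(1-\lambda_2)}>0.
\end{align}
\end{theorem}

\begin{remark}
What matters in \eqref{eq:rel} is that the remainder is linear in $x$ while the gain is quadratic. A remainder of order $n^{-1/2}$, or of order $(1+x^3)/n$, would hide the sign.
\end{remark}

\begin{remark}
Suppose that a tail-conservative test is applied to $m\ge\alpha/\alpha_0$ samples of arbitrary sizes. Then the Bonferroni correction of the asymptotic $p$-values controls the familywise error at level $\alpha$. No bound on $m$ in terms of the sample sizes is needed.
\end{remark}

\section{Application to specific tests}\label{sec:tests}

\subsection{The Cram\'er--von Mises and Anderson--Darling tests}

For most weights the coefficients \eqref{eq:lambda} have no convenient closed form. A shape condition on the weight controls all of them at once.

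\begin{theorem}[Monotone weights]\label{th:mono}
Let $W$ be admissible, with a density $W'$ that is symmetric about $1/2$. If $x\mapsto(1-x^2)^qW'(F_q(x))$ is non-increasing on $(0,1)$, then $p\lambda_2<1$ and $(\mathrm C_\vartheta)$ holds with $\vartheta=(1+p\lambda_2)/2$.
\end{theorem}

\begin{corollary}[CvM and AD tests]\label{cor:cvm}
For every $q\ge1$, the CvM test ($W'\equiv1$) and the AD test ($W'(u)=1/\{u(1-u)\}$) are tail-conservative and satisfy \eqref{eq:rel}.
\end{corollary}

\begin{remark}
For the CvM weight, $\lambda_2=1/(3q+1)$ and $c_W=1/\{6(q+3)\}$. The case $q=1$ is the Watson test.
\end{remark}

\subsection{The Rothman test}

The Rothman test with parameter $t\in(0,1)$ has $W=(\delta_t+\delta_{1-t})/2$. It compares observed and expected counts in caps of probability $t$. Define $t_q:=F_q(-p^{-1/2})$.

\begin{theorem}[Critical cap size]\label{th:roth}
Let $q\ge1$. If $t_q<\min(t,1-t)$, then the Rothman test is tail-conservative and satisfies \eqref{eq:rel}. If $\min(t,1-t)<t_q$, then the conclusion of part ii of Theorem \ref{th:main} holds.
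\end{theorem}

\begin{remark}
The critical height $p^{-1/2}$ is the standard deviation of $F_q$. We have $t_1=1/4$, $t_2=(1-3^{-1/2})/2\approx0.211$, and $t_q$ tends to the normal tail probability $0.158\ldots$ as $q\to\infty$. Gauss's inequality for unimodal laws gives $t_q\le t_2$ for $q\ge2$. Hence the Ajne test ($t=1/2$) and the choice $t=1/3$ of \citet{GNC} are tail-conservative in every dimension.
\end{remark}

\section{Closing remarks}\label{sec:close}

The three tests applied by \citet{GNC} never overstate the evidence against uniformity once the asymptotic $p$-value is small enough. The Rothman tests with small caps show that this does not extend to the whole class.

Two questions remain open. First, the proof gives no numerical value for $\alpha_0$, nor its dependence on $q$. It therefore does not certify the levels $0.01$, $0.05$ and $0.10$, where we only obtain $\size_n(\alpha)\le(1+C/n)\alpha$. Second, Theorem \ref{th:main} does not cover weights that satisfy $(\mathrm C_1)$ but no $(\mathrm C_\vartheta)$ with $\vartheta<1$. The Rothman test with $t=t_q$ is an example. There $c_W=0$, and a further term of the expansion would be needed.

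\appendix

\section{Proofs}

The constants $c,C>0$ depend only on $q$ and $W$, and may change between occurrences. We write $\nu(f):=\int f\,\rd\nu_q$, $M(f):=\nu(e^f)$ and $\Lambda:=\log M$. For $w=\sum_kw_k$ in $H:=\bigoplus_{k\ge1}\Ecal_k$, put
\[
f_w:=\sum_k\lambda_k^{1/2}w_k=\langle w,\xi(\cdot)\rangle,\qquad\xi(\bx):=\sum_k\lambda_k^{1/2}\mathcal K_k(\bx,\cdot)\in H.
\]
Then $\|\xi(\bx)\|^2=\kappa^2:=\sum_k\lambda_kd_k=v_1^{-2}\int u(1-u)\,\rd W(u)<\infty$ and $T_n=\|n^{-1/2}\sum_i\xi(\bX_i)\|^2$. For $s=\sigma+i\tau$, define
\begin{gather*}
Z_n(s):=\E e^{sT_n/2},\qquad Z_*(s):=\prod_{k\ge2}(1-s\lambda_k)^{-d_k/2},\qquad Z(s):=(1-s)^{-p/2}Z_*(s),\\
\tilde Z_n(s):=\E e^{sT/2-c_WY_1^2/n}=\frac{Z_*(s)}{2^{p/2}\Gamma(p/2)}\int_0^\infty y^{p/2-1}e^{-(1-s)y/2-c_Wy^2/n}\,\rd y.
\end{gather*}
By Lemma \ref{lem:reg}, $Z_*(b)<\infty$ for some $b>1$, and $|Z_*(s)|\le C_L(1+|\tau|)^{-L}$ for every $L$ when $0\le\sigma\le1$.

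\subsection{Proofs of Section \ref{sec:crit}}

\begin{proof}[Proof of Proposition \ref{prop:coef}]
Theorem 1 in \citet{Beckner} states that $\Lambda(\sum_{k\ge1}f_k)\le\frac12\sum_{k\ge1}\|f_k\|^2/\rho_k$ for $f_k\in\Ecal_k$. This gives the first claim.

For the second, assume $\lambda_2>0$ and let $\ell\in\Ecal_1$ have unit norm. Then $\nu(\ell^4)=3p/(p+2)$, and $\ell^2-1\in\Ecal_2$ has squared norm $2q/(p+2)$. For $f=r\ell+r^2(\ell^2-1)/(2q)$, the cumulant expansion gives
\[
\Lambda(f)=\frac{r^2}2+\frac{p\,r^4}{4q(p+2)}+O(r^5).
\]
The right-hand side of $(\mathrm C_\vartheta)$ equals $r^2/2+\vartheta r^4/\{4q(p+2)\lambda_2\}$. Let $r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rel}]
Proposition \ref{prop:coef} gives $c_W>0$. Since $T_n\le\kappa^2n$, the left-hand side of \eqref{eq:rel} is bounded for each $n$, so we may assume that $n$ is large. Take $\tau_0$ and $\varepsilon_1$ from Lemmas \ref{lem:near} and \ref{lem:far}, and set $\sigma:=1-\tau_0/(1+x)$.

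For $|\tau|\ge\tau_0$, rotating the integral in $\tilde Z_n$ to $\arg y=\operatorname{sign}(\tau)\pi/8$ gives $|\tilde Z_n(s)-Z(s)|\le C|Z_*(s)|/n$. Together with Lemmas \ref{lem:near}--\ref{lem:far} and the decay of $Z_*$, this yields
\begin{align}\label{eq:int}
\int_{|\tau|\le\varepsilon_1n}\frac{|Z_n(s)-\tilde Z_n(s)|}{1+|\tau|}\,\rd\tau\le\frac{C(1+x)^{p/2}}n.
\end{align}

Define the measures $\mu(\rd y):=e^{\sigma y/2}\Prob[T_n\in\rd y]$ and $\tilde\mu(\rd y):=e^{\sigma y/2}\E[e^{-c_WY_1^2/n};T\in\rd y]$. Their Fourier transforms at $\tau/2$ are $Z_n(s)$ and $\tilde Z_n(s)$. The measure $\tilde\mu$ is the convolution of a measure of mass $Z_*(\sigma)$ with a density bounded by $Cy^{p/2-1}e^{-(1-\sigma)y/2}$. So it has a density bounded by $C(1+x)^{p/2-1}$.

Let $\Upsilon(y):=e^{-\sigma y/2}1_{\{y>0\}}$. By \citet{GV}, for each $A>0$ there are continuous integrable functions $\Upsilon_-\le\Upsilon\le\Upsilon_+$ with Fourier transforms supported in $[-A,A]$ and $\int(\Upsilon_+-\Upsilon_-)=2\pi/A$. Take $A=\varepsilon_1n/2$, so that $|\hat\Upsilon_\pm(\tau/2)|\le C/(1+|\tau|)$. Fourier inversion bounds $|\int\Upsilon_\pm(y-x)(\mu-\tilde\mu)(\rd y)|$ by a multiple of \eqref{eq:int}. Also, $\int(\Upsilon_+-\Upsilon_-)(y-x)\,\tilde\mu(\rd y)\le C(1+x)^{p/2-1}/n$. Multiplying by $e^{-\sigma x/2}\le Ce^{-x/2}$, we obtain
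\[
\big|\Prob[T_n>x]-\E[e^{-c_WY_1^2/n};T>x]\big|\le Cn^{-1}(1+x)^{p/2}e^{-x/2}.
\]
Since $\Prob[T-Y_1>z]\le Z_*(b)e^{-bz/2}$ with $b>1$, replacing $e^{-c_WY_1^2/n}$ by $e^{-c_Wx^2/n}$ costs at most
\[
\frac Cn\int_0^\infty|y^2-x^2|\,y^{p/2-1}e^{-y/2}\min\{1,e^{-b(x-y)/2}\}\,\rd y\le\frac Cn(1+x)^{p/2}e^{-x/2}.
\]
It remains to divide by
\begin{align}\label{eq:low}
\Prob[T>x]\ge\Prob[Y_1>x]\ge c(1+x)^{p/2-1}e^{-x/2}.
\end{align}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Part i.} We find $x_0$ such that $\Prob[T_n>x]\le\Prob[T>x]$ for all $x\ge x_0$ and all $n$. If $n\ge2C_*(1+x)$ and $c_Wx^2\ge2C_*(1+x)$, then
\[
1-e^{-c_Wx^2/n}\ge\tfrac12\min(1,c_Wx^2/n)\ge C_*(1+x)/n,
\]
and \eqref{eq:rel} gives the inequality. If $n<2C_*(1+x)$ and $x\ge1$, then Markov's inequality and \eqref{eq:real}, with a sufficiently small fixed $\delta>0$, give
\[
\Prob[T_n>x]\le Cn^{p/4}e^{C\delta^2n-(1+\delta)x/2}\le Cx^{p/4}e^{-x/2-\delta x/4}.
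\]
This is below the bound in \eqref{eq:low} once $x$ exceeds a constant. The second claim follows by applying \eqref{eq:rel} to $x\le x_0$.

\emph{Part ii.} There are a unit vector $w\in H$ and $r>0$ such that $L(r):=\Lambda(rf_w)>r^2/2$. Put $a:=L'(r)>0$ and $I:=ra-L(r)$. Then $I<ra-r^2/2\le a^2/2$. By Cram\'er's theorem,
\[
\Prob[T_n>na^2]\ge\Prob\Big[\sum_if_w(\bX_i)>na\Big]=e^{-n(I+o(1))}.
\]
On the other hand, $\alpha_n:=\Prob[T>na^2]=e^{-n(a^2/2+o(1))}$.
\end{proof}

\subsection{Proofs of Section \ref{sec:tests}}

Put $a_j:=C_j^{p/2}/C_j^{p/2}(1)^{1/2}$ and $\beta_j:=\{j(j+q)\}^{1/2}$. By \eqref{eq:lambda}, $\lambda_{j+1}/\rho_{j+1}=\int a_j^2\,\rd\pi_W$. The differentiation formulas for Gegenbauer polynomials \citep[Section 4.7]{Szego} become
\begin{align}\label{eq:struct}
(1-x^2)a_j'=\beta_ja_{j-1}-jxa_j=(j+p)xa_j-\beta_{j+1}a_{j+1}.
\end{align}
In particular,
\begin{align}\label{eq:rec}
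\beta_{j+1}a_{j+1}+\beta_ja_{j-1}=(2j+p)xa_j.
\end{align}

\begin{proof}[Proof of Theorem \ref{th:mono}]
By \eqref{eq:struct}, $\{(1-x^2)^{q/2}a_ia_{i-1}\}'=\beta_i(1-x^2)^{q/2-1}(a_{i-1}^2-a_i^2)$. Writing $b_i:=\beta_ia_ia_{i-1}$ and telescoping,
\[
D_j(x):=\int_x^1(a_j^2-1)\,\rd F_q=\frac{(1-x^2)^{q/2}}{\mathrm B(1/2,q/2)}\sum_{i=1}^j\frac{b_i(x)}{\beta_i^2}.
\]
By parity, $D_j(0)=0$. For $x\ge0$, \eqref{eq:rec} gives $b_{i+1}+b_i=(2i+p)xa_i^2\ge0$, where $b_0=0$. Grouping terms in pairs from the top shows that all the partial sums $b_1+\cdots+b_i$ are non-negative. Since $\beta_i$ increases and $\beta_2^2\ge2\beta_1^2$, summation by parts yields $D_j\ge D_1/2$ on $[0,1]$ for all $j\ge1$. Moreover, $D_1>0$ on $(0,1)$, because $b_1=px$.

Let $g(x):=(1-x^2)^qW'(F_q(x))$. Up to null sets, its level sets $\{g>y\}$ are intervals $(-x_y,x_y)$. Hence
\[
\int(1-a_j^2)g\,\rd F_q=2\int_0^\infty D_j(x_y)\,\rd y\ge\frac12\int(1-a_1^2)g\,\rd F_q.
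\]
The last integral is positive unless $g$ is constant on $(0,1)$. A constant $g$ would make $W'(u)$ of order $u^{-2}$ near $0$, which admissibility excludes. Therefore $1-\lambda_{j+1}/\rho_{j+1}\ge(1-p\lambda_2)/2>0$, and Proposition \ref{prop:coef} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cvm}]
We check the monotonicity of $g$, which is evident for CvM. For AD and $q\ge2$, let $e(x):=\int_x^1z\,\rd F_q(z)$, a multiple of $(1-x^2)^{q/2}$. Let $r(x):=e(x)/(1-F_q(x))-x$ be the mean residual life of $F_q$. Since $g$ is a multiple of $e^2/\{F_q(1-F_q)\}$,
\[
(\log g)'(x)=\frac{F_q'(x)}{e(x)}\{r(x)-r(-x)\}.
\]
The density $F_q'$ is log-concave, so $r$ is non-increasing and the derivative is non-positive for $x\ge0$.

For $q=1$, we have $g=\sin^2(\pi u)/y$ with $u=F_1(x)$ and $y=u(1-u)$. Euler's product gives $\sin(\pi u)=\pi y\prod_{k\ge1}\{1+y/(k^2+k)\}$. Thus $g$ increases with $y$, which decreases with $x\in(0,1)$.
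\end{proof}

\begin{proof}[Proof of Theorem \ref{th:roth}]
The measure $\pi_W$ is supported on $\pm x$, where $x=|F_q^{-1}(t)|$, so $\lambda_2=x^2$. If $px^2>1$, then $(\mathrm C_1)$ fails by Proposition \ref{prop:coef}. For the other case, it is enough to show that
\begin{align}\label{eq:point}
a_j(x)^2\le\tfrac59\sqrt e<1\quad\text{for all }j\ge2\text{ when }px^2\le1.
\end{align}
The function $u(\phi):=(\cos\phi)^{p/2}a_j(\sin\phi)$ solves $u''+Vu=0$, where
\[
V(\phi)=j^2+jp+\tfrac p2-\tfrac14p(p-2)\tan^2\phi;
\]
see \citet[Section 4.7]{Szego}. As $V$ is non-increasing on $[0,\pi/2)$, so is $Vu^2+u'^2$. At $0$, the latter equals $V(0)a_j(0)^2$ for even $j$, and $\beta_j^2a_{j-1}(0)^2\le V(0)a_{j-1}(0)^2$ for odd $j$. By \eqref{eq:rec}, $a_{2i}(0)^2\le\beta_1^2/\beta_2^2=p/(2p+2)$ for $i\ge1$. At $\sin\phi=x$ we have $\tan^2\phi\le1/(p-1)$, so $V(\phi)\ge V(0)-p/4\ge\frac9{10}V(0)$. Consequently,
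\[
a_j(x)^2\le\frac59\,\frac p{p+1}\Big(1-\frac1p\Big)^{-p/2}.
\]
Finally, $-\frac p2\log(1-1/p)\le\frac12+\frac1{4(p-1)}\le\frac12+\log(1+1/p)$ for $p\ge2$, which proves \eqref{eq:point}.
\end{proof}

\section{Required estimates on Laplace transforms}

In this section $W$ is admissible and satisfies $(\mathrm C_\vartheta)$ with $\vartheta<1$. We linearize the exponential of a square by a Gaussian integral, as in the analysis of critical mean-field models by \citet{EN}. Let $g_k$ be independent standard normal vectors in $\Ecal_k$, and put
\[
G_K:=\sum_{k>K}\lambda_k^{1/2}g_k,\qquad N_K:=\|G_K\|_\infty,\qquad G:=G_1,\qquad N:=N_1.
\]
Given the sample, the variance of $n^{-1/2}\sum_iG_K(\bX_i)$ is the part of $T_n$ due to the degrees $k>K$. For the degrees $k\le K$ we write the Gaussian integral in polar coordinates. This gives, for $\sigma>0$ and $K\ge1$,
\begin{align}\label{eq:HS}
Z_n(s)=(2\pi s)^{-D/2}\,\E\int_{\mathbb S}\int_{\mathcal C}\zeta^{D-1}e^{-\zeta^2/(2s)}M\Big(\frac{\zeta f_\omega+\sqrt sG_K}{\sqrt n}\Big)^n\rd\zeta\,\rd\omega.
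\end{align}
Here $D:=d_1+\cdots+d_K$, and $\mathbb S$ is the unit sphere of $\Ecal_1\oplus\cdots\oplus\Ecal_K$ with its surface measure. By Cauchy's theorem, $\mathcal C$ may be any path from $0$ that ends along a ray with $|\arg\zeta-\frac12\arg s|<\pi/4$. By conjugation, we may assume $\tau\ge0$ in the proofs below. The quantities $\eta$, $m_n$ and $Q$ are those of Lemma \ref{lem:gain}.

\begin{lemma}\label{lem:near}
There is $\tau_0\in(0,1/2)$ such that $|Z_n(s)-\tilde Z_n(s)|\le Cn^{-1}|1-s|^{-p/2-1}$ whenever $\sigma<1$ and $|1-s|\le2\tau_0$.
\end{lemma}

\begin{proof}
We choose small constants $\varepsilon$, $\phi$ and $\tau_0$, in this order. Use \eqref{eq:HS} with $K=1$ and $\zeta=re^{i\phi}$, $r\ge0$. By rotation invariance, $\omega$ may be replaced by a fixed unit vector $\ell\in\Ecal_1$. Put $\Xi:=e^{-\zeta^2/2}M\big((\zeta\ell+\sqrt sG)/\sqrt n\big)^n$. We claim that
\begin{align}\label{eq:claim}
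\big|\E\Xi-Z_*(s)e^{-c_W\zeta^4/(s^2n)}\big|\le C(1+r^2+|1-s|r^4)/n.
\end{align}
To deduce the lemma, substitute $y=\zeta^2/s$ in \eqref{eq:HS}. Then $\arg y\in[\phi,2\phi]$ and $\re\{(1-s)y\}\ge|1-s||y|\sin\phi$. The main term of \eqref{eq:claim} integrates to $\tilde Z_n(s)$, and the error integrates to the stated bound.

\emph{Step 1: localization.} From $|M(f)|\le M(\re f)$ and \eqref{eq:Q},
\[
|\Xi|\le\exp\big(\tfrac12r^2\sin^2\phi-\eta m_n(r\cos\phi)+|s|Q\big).
\]
If $r>\varepsilon\sqrt n$, then $\E|\Xi|\le C$, because $\phi$ is small compared with $\varepsilon$. So \eqref{eq:claim} holds in this range. Let $r\le\varepsilon\sqrt n$ and $\mathcal L:=\{N\le\varepsilon\sqrt n\}$. Outside $\mathcal L$ we have $|\Xi|\le\exp(\phi^2N^2+|s|Q)$, so $\E[|\Xi|;\mathcal L^c]\le Ce^{-cn}$.

\emph{Step 2: domination.} On $\mathcal L$ the cumulant series of $\log\Xi$ converges. Its term of degree $a$ in $\zeta$ and $b$ in $G$ is bounded by $n(Cr/\sqrt n)^a(CN/\sqrt n)^b$. The term $(a,b)=(1,1)$ and the terms $(a,0)$ with odd $a$ vanish. Thus $\log\Xi=\Psi+R$, where
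\[
\Psi:=\frac s2\|G\|^2+\frac{\sqrt s\,\zeta^2}{2\sqrt n}\nu(\ell^2G)-\frac{\zeta^4}{4(p+2)n}
\]
and $R$ collects the terms with $a+2b\ge5$. With $\varrho:=r^2/\sqrt n$, we have $|R|\le Cn^{-1/2}(r+N)(\varrho+N)^2$. A Gaussian integration gives
\begin{align}\label{eq:EPsi}
\E e^\Psi=Z_*(s)e^{-c(s)\zeta^4/n},\qquad c(s):=\frac{1-ps\lambda_2}{4(p+2)(1-s\lambda_2)}.
\end{align}
Let $\Psi_0$ be the value of $\Psi$ at $s=1$ and $\phi=0$. Since $c(1)=c_W>0$, the same integration gives $\E e^{b'\Psi_0}\le Ce^{-c_W\varrho^2/2}$ for some $b'>1$. By H\"older's inequality and Lemma \ref{lem:reg}, there is $\eta_1>0$ such that $\E\exp\{\Psi_0+2\eta_1(\varrho+N)^2\}\le C$ for all $\varrho\ge0$. Take $\varepsilon,\phi,\tau_0$ so small that $|\Psi-\Psi_0|+|R|1_{\mathcal L}\le\eta_1(\varrho+N)^2$. Then $\E[|e^\Psi|;\mathcal L^c]\le Ce^{-cn}$ and
\begin{align}\label{eq:dom}
\E\big[|e^\Psi|e^{|R|}(1+\varrho+N)^6;\mathcal L\big]\le C.
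\end{align}

\emph{Step 3: cancellations.} We show that $\E[e^\Psi(e^R-1);\mathcal L]=O((1+r^2)/n)$. By \eqref{eq:dom} and $|e^R-1-R|\le|R|^2e^{|R|}$, we may replace $e^R-1$ by $R$.

The reflection $G(\bx)\mapsto G(-\bx)$ preserves $\Psi$, $N$ and the law of $G$. It changes the sign of the terms with odd $a$, so these contribute zero. The terms with even $a$, other than $(0,3)$, are together bounded by $Cn^{-1}(r^2+N^2)(\varrho+N)^2$, and \eqref{eq:dom} applies to them. The remaining term is $s^{3/2}\nu(G^3)/(6\sqrt n)$. Symmetrizing with $G\mapsto-G$ bounds its contribution by
\[
Cn^{-1/2}\,\E\big[N^3|e^{\Psi(G)}-e^{\Psi(-G)}|;\mathcal L\big]\le Cn^{-1/2}\varrho\,\E\big[N^4|e^\Psi|;\mathcal L\big]\le Cr^2/n.
\]
Finally, $c(s)\zeta^4$ and $c_W\zeta^4/s^2$ have non-negative real parts and differ by $O(|1-s|r^4)$. With \eqref{eq:EPsi}, this proves \eqref{eq:claim}.
\end{proof}

\begin{lemma}\label{lem:mid}
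There is $\delta_1>0$ such that $|Z_n(s)-Z(s)|\le Cn^{-1}|s|^3|Z(s)|+Cn^{-5/4}$ for large $n$, $1/2\le\sigma\le1$ and $\tau_0\le|\tau|\le n^{\delta_1}$.
\end{lemma}

\begin{proof}
Take $K=\lceil n^\gamma\rceil$, with $\gamma>0$ so small that $D^{p+20}\le n^{1/4}$ for large $n$. Put $\delta_1=\gamma\varepsilon_0/4$. For large $n$ we have $|s|\le D$, and Lemma \ref{lem:reg} shows that $\E e^{A|s|N_K^2}$ is bounded for each fixed $A$.

Let $\mathcal R$ be the ray $\arg\zeta=(\arg s+1/D)/2$. The path $\mathcal C$ follows $\mathcal R$ up to $|\zeta|=n^{1/3}$, then the circular arc up to $\arg\zeta=\arg s$, and then the ray with that argument. Note that $|2\pi s|^{-D/2}$ times the area of $\mathbb S$ is bounded.

On the outer ray, $\zeta=sr$ with $r\ge n^{1/3}/D$. By $|M(f)|\le M(\re f)$, \eqref{eq:gain} and $\sigma^2\le\sigma$, the integrand in \eqref{eq:HS} is at most $|\zeta|^{D-1}\exp(-cm_n(r)+C|s|N_K^2)$. This part contributes at most $\exp(CD\log n-cn^{1/3}/D^4)$, which is negligible.

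For $|\zeta|\le n^{1/3}$, put $f:=\zeta f_\omega+\sqrt sG_K$ and $\lambda:=\|f_\omega\|^2\in[0,1]$. Let $\kappa_3,\kappa_4$ be the third and fourth cumulants of $f$ under $\nu_q$. Then
\begin{align}\label{eq:edge}
M(f/\sqrt n)^n=e^{\nu(f^2)/2}\Big\{1+\frac{\kappa_3}{6\sqrt n}+\frac{3\kappa_4+\kappa_3^2}{72n}\Big\}+O\big(n^{-3/2}(1+\|f\|_\infty)^9B\big),
\end{align}
where $B:=\exp\{\frac12\lambda\re(\zeta^2)+Cn^{-1/6}|\zeta|^2+C|s|N_K^2\}$. If $|s|N_K^2\le n^{2/3}$, this is Taylor's formula. Otherwise, $\|f\|_\infty^2$, $|\zeta|^2$ and $\log n$ are all $O(|s|N_K^2)$, and \eqref{eq:edge} follows from Hoeffding's bound $|M(f/\sqrt n)|^n\le e^{\|f\|_\infty^2/2}$.

On $\mathcal R$ and on the arc, write $\zeta^2=sr^2e^{i\psi}$ with $1/D\le\psi\le\arg s$. Both $\cos\psi$ and $\sin\psi$ are at least $1/(2D)$, so
\begin{align}\label{eq:pos}
\re(\zeta^2/s-\lambda\zeta^2)\ge r^2\{(1-\lambda)\cos\psi+\tau_0\lambda\sin\psi\}\ge cr^2/D.
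\end{align}
Also, $n^{-1/6}|\zeta|^2=o(r^2/D)$. Hence the arc contributes at most $\exp(CD\log n-cn^{2/3}/D^2)$, which is again negligible.

On $\mathcal R$, use the Cartesian coordinates $y=r\omega$. In them, $(2\pi s)^{-D/2}\zeta^{D-1}\rd\zeta\,\rd\omega$ has modulus $(2\pi)^{-D/2}\rd y$. By \eqref{eq:pos} with $\psi=1/D$,
\[
|e^{-\zeta^2/(2s)}|B\le\exp\Big(-\frac cD\|y_1\|^2-\frac{1-1/D}2\sum_{k=2}^K(1-\lambda_k)\|y_k\|^2+C|s|N_K^2\Big).
\]
The remainder in \eqref{eq:edge} therefore contributes $O(n^{-3/2}D^{9+p/2})=O(n^{-5/4})$.

By \eqref{eq:pos}, the explicit terms of \eqref{eq:edge} may be integrated over the whole of $\mathcal R$ at negligible cost. The result is the integral of the polynomial in braces against a centred complex Gaussian weight of total mass $Z(s)$. Under this weight, $f$ has covariance $\sum_ks\lambda_k(1-s\lambda_k)^{-1}\mathcal K_k$, which is bounded by $C|s|$. By Wick's formula, $\kappa_3$ integrates to zero and $3\kappa_4+\kappa_3^2$ integrates to $O(|s|^3|Z(s)|)$.
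\end{proof}

\begin{lemma}\label{lem:far}
There is $\varepsilon_1>0$ such that $|Z_n(s)|\le Cn^{-2}$ for $1/2\le\sigma\le1$ and $n^{\delta_1}\le|\tau|\le\varepsilon_1n$.
\end{lemma}

\begin{proof}
Put $h:=(\sigma/n)^{1/2}(g_1+G)$. Linearizing only $e^{\sigma T_n/2}$ gives $Z_n(s)=\E[M(h)^n\chi_h]$. Here $\chi_h:=\E_he^{i\tau T_n/2}$, and $\E_h$ refers to an iid sample with density $e^h/M(h)$. By \eqref{eq:Q}, the event $\|h\|_\infty>1$ contributes $O(e^{-cn})$. By \eqref{eq:real}, $\E M(h)^n\le Cn^{p/4}$. It is thus enough to prove $|\chi_h|^2\le C\tau^{-L/2}$ when $\|h\|_\infty\le1$, for one fixed $L\ge(p+8)/\delta_1$. For such $h$ the density lies in $[e^{-2},e^2]$.

We use symmetrization as in \citet{Gotze}. Let $l:=\lfloor n/(2\kappa^2\tau)\rfloor\le n/2$ and $\Delta:=\sum_{i\le l}\{\xi(\bX_i)-\xi(\tilde\bX_i)\}$, where the $\tilde\bX_i$ are independent copies. The Cauchy--Schwarz inequality in $\bX_{l+1},\ldots,\bX_n$ gives
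\[
|\chi_h|^2\le\E_h\big|\nu(e^{h+i\tau f_\Delta/n})/M(h)\big|^{n-l}.
\]
Since $\|\tau f_\Delta/n\|_\infty\le1$, the modulus on the right is at most $\exp(-c\tau^2\|f_\Delta\|^2/n^2)$. Let $\Pi$ be the projection on a finite sum of spaces $\Ecal_k$ with $\lambda_k>0$, of dimension $L\ge(p+8)/\delta_1$. Then
\[
|\chi_h|^2\le\E_h\exp(-c\tau\|\Pi\Delta\|^2/l).
\]
Every non-zero linear functional of $\Pi\xi$ is a non-constant spherical polynomial of bounded degree. By van der Corput's lemma \citep[Chapter VIII, Proposition 5]{Stein} and compactness, the characteristic function of $\Pi\xi(\bX_1)$ under $\nu_q$ decays like a power. So a sum of $l_0$ copies has a bounded density for some $l_0$. Under $\E_h$, this bound is multiplied by at most $e^{2l_0}$.

A sum of $j$ independent vectors in $\mathbb R^L$ with densities bounded by $A$ has a density bounded by $C_LAj^{-L/2}$ \citep{BC}. Hence $\Pi\Delta/\sqrt l$ has a density bounded by $C$ whenever $l\ge l_0$, which holds if $\varepsilon_1$ is small. Integrating gives $|\chi_h|^2\le C\tau^{-L/2}$.
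\end{proof}

\section{Auxiliary results}

\begin{lemma}\label{lem:reg}
Let $W$ be admissible. Then $\sup_{k\ge2}\lambda_k<1$ and infinitely many $\lambda_k$ are positive. Moreover, the fields $G_K$ have continuous versions, and $\E\exp(cK^{\varepsilon_0/2}N_K^2)\le C$ for all $K\ge1$.
\end{lemma}

\begin{proof}
For $j\ge1$, $|C_j^{p/2}|<C_j^{p/2}(1)$ on $(-1,1)$. Consecutive Gegenbauer polynomials have no common zero. Together with \eqref{eq:lambda} and $\lambda_k\to0$, these facts prove the first sentence.

Two caps of probability $u$, with centres $\bx,\by$ at angle $\theta$, have a symmetric difference of probability at most $\min\{C\theta,4u(1-u)\}$. The integral of this probability against $W$ is $v_1^2\|\xi(\bx)-\xi(\by)\|^2$. Therefore
\[
\E\{G_K(\bx)-G_K(\by)\}^2\le\|\xi(\bx)-\xi(\by)\|^2\le C\theta^{\varepsilon_0}.
\]
Average the second inequality over $\by$ against the Poisson kernel with pole $r\bx$. This gives $\sum_k\lambda_kd_k(1-r^k)\le C(1-r)^{\varepsilon_0}$. With $r=1-1/(K+1)$, we obtain $\E G_K(\bx)^2\le CK^{-\varepsilon_0}$. Dudley's entropy bound now gives continuity and $\E N_K\le CK^{-\varepsilon_0/4}$, and the Borell--TIS inequality gives the exponential moment; see \citet[Chapters 1 and 2]{AT}.
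\end{proof}

\begin{lemma}\label{lem:gain}
Let $W$ be admissible and satisfy $(\mathrm C_\vartheta)$ with $\vartheta<1$. Put $m_n(r):=\min(r^2,r^4/n)$. There are $\eta>0$ and $\vartheta'<1$ such that
\begin{align}\label{eq:gain}
n\Lambda\Big(\frac{u+f_v+h}{\sqrt n}\Big)\le\frac12\|u\|^2-\eta m_n(\|u\|)+\frac{\vartheta'}2\|v\|^2+C\|h\|_\infty^2
\end{align}
for all $u\in\Ecal_1$ and $v,h\in H\ominus\Ecal_1$, with $v$ a polynomial and $h$ bounded. There is also a function $Q\ge0$ of $(g_k)_{k\ge2}$ such that, for all real $z$,
\begin{align}\label{eq:Q}
n\Lambda\Big(\frac{u+zG}{\sqrt n}\Big)\le\frac12\|u\|^2-\eta m_n(\|u\|)+z^2Q,\qquad\E e^{(1+\eta)Q+\eta N^2}<\infty.
\end{align}
Consequently,
\begin{align}\label{eq:real}
Z_n(1+\delta)\le Cn^{p/4}e^{C\delta^2n}\quad\text{for }0\le\delta\le\eta.
\end{align}
\end{lemma}

\begin{proof}
By scaling, it is enough to prove \eqref{eq:gain} for $n=1$. Let $r=\|u\|>0$. The odd moments of $u$ vanish, and $\nu(u^{2j})=r^{2j}(2j-1)!!\prod_{i=0}^{j-1}p/(p+2i)$. Hence $\{r^2/2-\Lambda(u)\}/m_1(r)$ is positive and continuous, with positive limits at $0$ and $\infty$. Let $2\eta_0>0$ be a lower bound for it.

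Since $h$ is orthogonal to $1$ and $u$, its mean under the density $e^u/M(u)$ is at most $C\min(r^2,1)\|h\|_\infty\le\eta_0m_1(r)+C\|h\|_\infty^2$. Hoeffding's lemma under this density gives
\[
\Lambda(u+h)\le r^2/2-\eta_0m_1(r)+C\|h\|_\infty^2.
\]
Choose $\varepsilon>0$ with $\vartheta':=\vartheta/(1-\varepsilon)<1$. By convexity,
\[
\Lambda(u+f_v+h)\le(1-\varepsilon)\Lambda\big(u+f_v/(1-\varepsilon)\big)+\varepsilon\Lambda(u+h/\varepsilon).
\]
Applying $(\mathrm C_\vartheta)$ to the first term and the previous bound to the second proves \eqref{eq:gain}.

For \eqref{eq:Q}, take $Q:=\frac{\vartheta'}2\sum_{k=2}^K\|g_k\|^2+CN_K^2$ with a large fixed $K$. Its two terms are independent, and $N^2$ is bounded by a multiple of $Q$. By Lemma \ref{lem:reg}, the exponential moment is finite after decreasing $\eta$. Finally,
\[
Z_n(1+\delta)=\E M\big(\sqrt{(1+\delta)/n}\,(g_1+G)\big)^n\le C\int_{\Ecal_1}e^{\delta\|u\|^2/2-\eta m_n(\|u\|)}\,\rd u,
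\]
and $\delta r^2-\eta m_n(r)\le\delta^2n/(4\eta)$ for $\delta\le\eta$. This gives \eqref{eq:real}.
\end{proof}

\end{document}
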